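# On the Vulnerability of Group-Aware Learning to Rare Groups and Malicious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Okoroafor, Saha and Stangl showed that accurate fair classifiers survive malicious noise when the groups are few, disjoint and known. They did not address how to find such classifiers. We study the algorithmic question when the groups overlap, can be arbitrarily small, and are not identified in advance. Each individual belongs to at most $s$ of $n$ groups. The target is a list of $k$ rules, each applying its own classifier to one group.

The method of Kearns and Li tolerates a noise rate of roughly $1/n$. Even without noise, the best previous algorithm whose cost is polylogarithmic in $n$ takes time exponential in $k^{1/3}$. For every fixed $m$, we give an algorithm whose running time is exponential only in $k^{1/m}$, up to polylogarithmic factors in the exponent. Its noise tolerance is inverse quasi-polynomial and does not depend on $n$.

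The underlying structural theorem also resolves an open problem in circuit complexity. It gives the first superpolynomial lower bound that we know of for decision lists of exact threshold functions: Inner Product on $2\ell$ bits needs length $\ell^{\Omega(\log \ell/\log\log \ell)}$.

## 1 Introduction

Small groups are the weak point of fair learning. Konstantinov and Lampert [KL22] showed that an adversary who corrupts a small share of the data can exploit a small group to do disproportionate harm. Blum et al. [BOSS23] showed that randomization repairs much of this harm. At noise rate $\alpha$, Demographic Parity costs $O(\alpha)$ in accuracy and Equal Opportunity costs $\Theta(\sqrt\alpha)$. Their classifiers are group-aware, with one hypothesis for each of a few known groups. Their results assert that a good classifier exists, and set computation aside.

In real data the groups are given by employers, schools, postal codes and combinations of these. There are very many of them, most are tiny, and the learner is not told which ones matter. The standard group-aware classifier for overlapping groups is a prioritized list. Such lists are the output of several multi-group learning algorithms [TH22, GKR22], and they are used as interpretable risk scores [ALASR18].

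**Definition 1 (Group list).** A *condition* is membership or non-membership in a group, or the trivial condition that always holds. A *group list of length $k$* over a class $\mathcal H$ is a sequence of at most $k$ pairs (condition, $h_j\in\mathcal H$) whose last condition is trivial. It predicts $h_j(x)$ for the first condition $j$ that $x$ satisfies.

When $\mathcal H$ consists of the two constants, this is a decision list [Riv87].

Rare groups act like malicious noise even when the data are clean. Suppose the learner ignores all groups of mass below $q$. At most $s/q$ groups remain, and a $kq$ fraction of the examples may now look mislabeled. The Kearns–Li method [KL93] tolerates a noise rate of about one over the number of groups, which is $q/s$. The gap is a factor of $sk$, whatever $q$ is. This leads to our main question.

> *Can a learner cope with rare groups and malicious noise at a cost that is essentially independent of the number of groups, and far from exponential in the number of rules?*

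### 1.1 Our Contributions

Let $d$ be the description length of a hypothesis in $\mathcal H$. For a parameter $m$, write $K=(\log skd)^{O(m)}$.

1. We prove a structural theorem (Theorem 1). From unlabeled data one can compute $2^{Kk^{1/m}}$ regions such that every list uses essentially a single rule on some region of mass at least $2^{-K}$.
2. We learn group lists to error $\varepsilon$ under any distribution, with malicious noise of rate $\varepsilon2^{-K}$ (Theorem 2). The algorithm takes time $2^{Kk^{1/m}}\,\mathrm{poly}(\log n,1/\varepsilon)$. For $s,d\le\mathrm{poly}(k)$, a suitable $m$ makes the first factor $2^{k^{o(1)}}$. This is new even for ordinary decision lists without noise, where the previous bound was $2^{\tilde O(k^{1/3})}$.
3. The output can be made to satisfy Demographic Parity or Equal Opportunity, with the $\alpha$ and $\sqrt\alpha$ rates of [BOSS23] up to a factor $2^K$ (Corollary 3).
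4. We prove a superpolynomial lower bound for decision lists of exact threshold functions (Corollary 5). Chattopadhyay and Mande [CM18] raised this problem as a step towards lower bounds for depth-two threshold circuits.

We do not obtain polynomial running time. We also do not improve the Kearns–Li bound for dense data, where $s$ is comparable to $n$.

## 2 Related Work

Valiant [Val85] introduced malicious noise. Kearns and Li [KL93] showed how to tolerate it by running a noise-free learner on a small subsample. Applied to Rivest's algorithm [Riv87], this tolerates a rate of $\varepsilon/n$, up to logarithmic factors. Blanc [Bla26] determined the optimal error, with algorithms that call an ERM oracle.

Better approximation ratios or running times are known for disjunctions [ABS10, DKR25] and for functions of halfspaces [APS26, Sub27]. Those bounds grow at least polynomially with the number of variables.

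Our data model is Blum's infinite attribute model [Blu92]. Efficient learning of decision lists in that model, and the related attribute-efficient problem [BHL95], are long-standing questions. Dhagat and Hellerstein [DH94] handle lists with few alternations of the output.

The best general result that we know is due to Klivans and Servedio [KS06]. They represent a decision list by a polynomial threshold function of degree $\tilde O(k^{1/3})$ and weight $2^{\tilde O(k^{1/3})}$. On sparse examples this gives a margin-based learner with running time $2^{\tilde O(k^{1/3})}$. Beigel's lower bound [Bei94] shows that such representations cannot be substantially improved.

### 2.1 Circuit Complexity Discussion

An exact threshold function tests whether a linear equation holds [HP10]. Exponential lower bounds are known for decision lists whose queries are linear *inequalities* [TV97, CMMS20]. They rely on large monochromatic rectangles. That method fails for equations, because an OR of equalities need not have a large rectangle on which it is false. Sign-rank fails too, because a short list of equalities can have exponential sign-rank [CM18].

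### 2.2 Origins of the Techniques

Repeatedly deleting nearly exhausted groups resembles outlier removal [BFKV98]. Network decompositions are due to [AP90, LS93], and their use for making a sequential process local follows [GKM17]. We also use Kearns–Li subsampling, smooth boosting [Ser03], and the randomized post-processing of [HPS16, BOSS23]. The new ingredient is Theorem 1.

## 3 Preliminaries

An example $x$ consists of a feature vector and the names of at most $s$ groups, out of $n$, to which it belongs. Labels are in $\{\pm1\}$. Logarithms are base 2, and $s,k\ge2$.

Hypotheses in $\mathcal H$ have $d$-bit descriptions and can be evaluated in polynomial time. We assume a polynomial-time algorithm that finds a member of $\mathcal H$ consistent with a given sample whenever one exists. Constants, conjunctions and halfspaces over the Boolean cube all qualify.

### 3.1 Fairness Notions

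Each example also has a visible sensitive attribute $z\in\{A,B\}$. *Demographic Parity* requires $\Pr[h=1\mid z]$ to be equal for the two values of $z$. *Equal Opportunity* requires the same of $\Pr[h=1\mid z,y=1]$, and is vacuous if a value of $z$ has no positive examples.

For Equal Opportunity we assume, following [BOSS23], that $\Pr[y=1\mid z]\ge1/\kappa$ for a constant $\kappa$. A *$(p,q)$-randomization* of $h$ replaces its prediction, with probability $p_z$, by a coin of bias $q_z$.

### 3.2 Adversary Model

A clean sample is drawn i.i.d. from an arbitrary distribution $\mathcal D$. Each position is independently handed to the adversary with probability $\alpha$. The adversary sees everything and replaces these examples arbitrarily. The learner truncates any example that names more than $s$ groups.

### 3.3 Core Learning Problem

Fix a group list $f$ of length $k$, and let $\mathrm{OPT}=\Pr_{\mathcal D}[f(x)\ne y]$. The learner receives the corrupted sample. It must return a classifier, not necessarily a list, with error at most $\varepsilon$ on $\mathcal D$.

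## 4 Main Results: Learning with Many Small Groups

### 4.1 Regions Governed by One Rule

**Theorem 1 (Regions).** *Let $\nu$ be a distribution on a finite set $X$, and suppose each point lies in at most $s$ groups. Let $0<\zeta\le1/2$, let $1\le m\le\log k$ be an integer, and put $L=\log(sk/\zeta)$. For some $K=L^{O(m)}$, one can compute in time $2^{Kk^{1/m}}\mathrm{poly}(\text{input size})$ a family $\mathcal R$ of at most $2^{Kk^{1/m}}$ regions, each a conjunction of at most $2^K$ conditions, with the following property.*

*For every list of at most $k$ conditions ending in the trivial one, there are $R\in\mathcal R$ and an index $j$ such that $\nu(R)\ge2^{-K}$ and*

$$\Pr_{x\sim\nu}\big[\text{the first condition satisfied by }x\text{ is the }j\text{-th}\ \big|\ x\in R\big]\ge1-\zeta .$$

The full proof is in Appendix A. The idea is to create a gap in the group sizes.

First delete all of the list's groups whose mass lies in a middle range. This may leave only a sliver of a larger group, so keep deleting groups until each large group is either gone or retains a substantial share of its mass. The first surviving large group is then preceded only by negligible ones. What remains of it is the region we want.

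The difficulty is that this region depends on all $k$ rules, since deletions can cascade a long way. We delete in a few stages with decreasing thresholds, which makes each cascade die out nearby. Wherever more than $k^{1/m}$ of the list's groups are close together, we replace them by a single neighborhood that is named by its center. The region then depends on only $mk^{1/m}$ names.

### 4.2 Malicious Noise

**Theorem 2 (Upper Bound).** *For every integer $1\le m\le\log k$ there are $K=(\log skd)^{O(m)}$ and an algorithm with the following guarantee. If $\alpha+\mathrm{OPT}\le\varepsilon2^{-K}$, then with probability at least $1-\delta$ it returns a classifier with error at most $\varepsilon$ on $\mathcal D$. It uses*

$$2^{K}\,\mathrm{poly}\big(\log n,\tfrac1\varepsilon,\log\tfrac1\delta\big)\ \text{ examples and }\ 2^{Kk^{1/m}}\,\mathrm{poly}\big(\log n,\tfrac1\varepsilon,\log\tfrac1\delta\big)\ \text{ time.}$$

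For fixed $m$, the sample size and the inverse noise tolerance are quasi-polynomial in $s$, $k$ and $d$. No assumption is made on the sizes of the groups. For $s,d\le\mathrm{poly}(k)$, taking $m\approx\sqrt{\log k/\log\log k}$ gives

$$Kk^{1/m}=2^{O(\sqrt{\log k\,\log\log k})}=k^{o(1)} .$$

The proof, in Appendix B, fits a hypothesis from $\mathcal H$ on each region and boosts the best one.

### 4.3 Demographic Parity and Equal Opportunity

**Corollary 3.** *In Theorem 2, suppose that $f$ satisfies Demographic Parity or Equal Opportunity on $\mathcal D$. Then the algorithm can return a $(p,q)$-randomization of its classifier that satisfies the same constraint exactly on the corrupted sample. Its error on $\mathcal D$ is $O(\varepsilon)$ for Demographic Parity and $O(\sqrt{\kappa\varepsilon})$ for Equal Opportunity.*

As in [BOSS23], the constraint is imposed on the data that the learner sees. The proof in Appendix B uses their repair argument.

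## 5 Main Results: Lower Bounds for Decision Lists

An *equality list* for a function $F(u,v)$ is a decision list with constant outputs. Each query has the form $a_i(u)=b_i(v)$, or its negation, where $a_i$ and $b_i$ are arbitrary functions. For fixed $v$, this is a group list in $u$, and the groups do not depend on $v$.

**Theorem 4 (Rectangles).** *Suppose $F$ has an equality list with $k\ge 4$ queries. Under every product distribution there is a rectangle of measure at least*

$$\exp\!\big(-2^{O(\sqrt{\log k\,\log\log k})}\big)$$

*on which $F$ takes one value with conditional probability at least $9/10$.*

**Corollary 5 (Lower Bound).** *Every decision list of exact threshold functions that computes $\mathrm{IP}(u,v)=\sum_{i\le\ell}u_iv_i \bmod 2$ has length $\ell^{\Omega(\log\ell/\log\log\ell)}$. The weights may be arbitrary real numbers. The same bound holds if each query is an arbitrary system of linear equations over any field.*

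Both proofs are in Appendix C.

## 6 Discussion

A large number of small groups does not by itself make group-aware learning fragile. The tolerable noise rate can be bounded in terms of the number of rules and the number of groups per person, and the running time can be made far from exponential in the number of rules.

Three questions remain open.

- Can the running time and the inverse noise tolerance be made polynomial?
- Does Inner Product need equality lists of exponential length?
- Does Theorem 2 extend from lists to arbitrary sparse halfspaces over the groups?

An analogue of Theorem 4 for such halfspaces, with any noticeable bias, would give superpolynomial lower bounds for depth-two threshold circuits (compare [HP10, AW17]). Our argument does not reach that case, because large weights can cancel across groups of very different sizes.

## Appendix A: Proof of Theorem 1

We identify conditions with subsets of $X$ and assume that $\nu$ has full support.

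### A.1 Reduction and Parameters

It suffices to prove the following version, which has no complements.

> **(★)** Suppose $X$ is itself a group, and the list $G_1,G_2,\dots$ consists of at most $k$ groups and ends with $X$. Then $\mathcal R$ contains a region $R\subseteq G_j$, for some $j$, with
> $$\nu(R)\ge2^{-K},\qquad \nu(G_j\setminus R)\le\tfrac14,\qquad \nu\Big(R\cap\bigcup_{i<j}G_i\Big)\le\zeta\,\nu(R).$$

To deduce the theorem, add $X$ as a group, together with the complements of all groups of mass at least $\zeta/3$. There are at most $3s/\zeta$ such complements, so $L$ changes only by a constant factor.

If the list contains the complement of a group of mass below $\zeta/3$, cut the list at the first such condition and replace that condition by $X$. Apply (★) with $\zeta/3$. The replacement matters only if $j$ is the replaced position. In that case $\nu(R)\ge3/4$, so the small group covers less than a $\zeta/2$ fraction of $R$. The total exceptional fraction is below $\zeta$.

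We now prove (★). Set

$$t=k^{1/m},\qquad \lambda=\lfloor\log k\rfloor+1,\qquad J=m\lambda,\qquad \rho=J(2\lambda+1),$$

$$\theta_a=(8s)^{-a},\qquad \theta=\theta_J,\qquad \eta=\frac{\zeta\theta}{8k},\qquad \Delta=\frac{2s}{\eta}.$$

Starting from $V_0=s$, define

$$r_i=\lceil\log(kV_i/\eta)\rceil+1,\qquad W_i=\Delta^{r_i+1}V_i,\qquad V_{i+1}=W_i^{3\rho+1},$$

and put $q=1/(4kW_{m-1})$. Both $\rho$ and $\log\Delta$ are $L^{O(1)}$. Hence $\log V_{i+1}\le L^{O(1)}\log V_i$, and

$$\log\frac1{\eta q}\le L^{O(m)}. \tag{1}$$

Call a group *heavy* if its mass exceeds $q$, *middle* if its mass is in $(\eta q,q]$, and *tiny* otherwise. Let $\mathcal M$ be the set of middle groups. At most $s/(\eta q)$ groups are not tiny.

### A.2 Neighborhoods

Nothing in this subsection depends on the list. For $S\subseteq X$, define

$$N(S)=\{H\text{ heavy}:\nu(H\cap S)\ge\eta\,\nu(H)\},\qquad S^+=S\cup\bigcup_{H\in N(S)}H .$$

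Write $S^{+r}$ for the result of applying this operation $r$ times.

Call a family $(S(c))_{c\in\mathcal M}$ *$V$-bounded* if every set has mass at most $Vq$ and every point lies in at most $V$ of the sets. For such a family, double counting gives two facts.

- The groups in $N(S(c))$ have total mass at most $sVq/\eta$. In particular there are at most $sV/\eta$ of them.
- Each heavy group belongs to $N(S(c))$ for at most $V/\eta$ indices $c$.

It follows that $(S(c)^+)_c$ is $\Delta V$-bounded.

We construct $V_i$-bounded families $S_i$ for $0\le i<m$. Start with $S_0(c)=c$. Given $S_i$, define

$$T_i(c)=S_i(c)^{+r_i},\qquad Z_i(c)=N(T_i(c)).$$

We call $Z_i(c)$ the *zone* of $c$ at rank $i$. By the facts above, each zone contains at most $W_i$ groups, and each heavy group lies in at most $W_i$ zones of rank $i$.

Let $\Gamma_i$ be the graph on $\mathcal M$ in which two vertices are adjacent when their rank-$i$ zones intersect. Its degree is at most $W_i^2$, so a ball of radius $\rho$ has at most $W_i^{3\rho}$ vertices. Put

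$$S_{i+1}(c)=\bigcup_{c':\ \mathrm{dist}_{\Gamma_i}(c,c')\le\rho}T_i(c')^+ .$$

The family $(T_i(c)^+)_c$ is $W_i$-bounded, so $S_{i+1}$ is $V_{i+1}$-bounded.

Every group in $Z_i(c)$ is contained in $S_{i+1}(c)$. Therefore

$$Z_i(c)\subseteq Z_{i+1}(c)\qquad\text{and}\qquad\Gamma_i\subseteq\Gamma_{i+1}. \tag{2}$$

### A.3 Seeds and Clusters

Now fix the list. A *seed* is a pair $(c,i)$ with *center* $c\in\mathcal M$ and *rank* $i$. Begin with the seeds $(c,0)$, for the middle groups $c$ that occur in the list.

For $i=0,\dots,m-2$ in turn, repeat the following step as long as possible. If some $c\in\mathcal M$ has more than $t$ seeds of rank $i$ within distance $\rho$ in $\Gamma_i$, remove those seeds and create the seed $(c,i+1)$.

At most $k/t^i$ seeds of rank $i$ are ever created, so rank $m-1$ has at most $t$ seeds. The final collection has at most $k$ seeds and satisfies:

- **(S1)** Every middle group in the list is contained in $S_i(c)$ for some seed $(c,i)$.
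- **(S2)** For every $i$, each ball of radius $\rho$ in $\Gamma_i$ contains the centers of at most $t$ seeds of rank $i$.

We use the following standard decomposition [AP90, LS93].

**Lemma 6.** *The vertices of a graph with at most $k$ vertices can be partitioned into clusters of diameter at most $2\lambda$, and the clusters colored with $\lambda$ colors, so that no edge joins two distinct clusters of the same color.*

*Proof.* To assign one color, start with all uncolored vertices available. Grow a ball around an available vertex, within the available vertices, until the next layer would less than double its size. This happens at radius at most $\log k$. Make the ball a cluster, make it and the next layer unavailable, and repeat. More than half of the uncolored vertices receive the color, so $\lambda$ colors suffice. ∎

For each rank $i$, apply Lemma 6 to the subgraph of $\Gamma_i$ induced by the centers of the rank-$i$ seeds. Number the pairs (rank, color) as *stages* $1,\dots,J$, with **higher ranks first**. Write $a(C)$ for the stage of a cluster $C$.

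Let $S(C)$, $T(C)$ and $Z(C)$ be the unions of $S_i(c)$, $T_i(c)$ and $Z_i(c)$ over the seeds of $C$. Distinct clusters in the same stage have disjoint zones. Write

$$C'\to C\quad\text{if}\quad a(C')<a(C)\ \text{ and }\ Z(C')\cap Z(C)\neq\emptyset .$$

### A.4 Cascades Are Local

For $U\subseteq X$, define $\mathrm{cl}_\vartheta(U)$ as follows. While some heavy group $H\not\subseteq U$ has $\nu(H\setminus U)\le\vartheta\,\nu(H)$, add $H$ to $U$. The result does not depend on the order, since enlarging $U$ preserves the inequality.

Define, stage by stage,

$$Q(C)=\mathrm{cl}_{\theta_{a(C)}}\Big(S(C)\cup\bigcup_{C'\to C}Q(C')\Big),\qquad U_a=\bigcup_{a(C)\le a}Q(C).$$

For a heavy group $H$, consider the clusters $C$ with $a(C)\le a$ and $H\in Z(C)$. They lie in distinct stages. Let $Q_a(H)$ be $Q(C)$ for the latest of them, or $\emptyset$ if there is none. By the definition of $\to$, the set $Q_a(H)$ contains $Q(C')$ for every one of these clusters $C'$.

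**Lemma 7.** *For $0\le a\le J$ and every heavy group $H$:*

1. *$Q(C)\subseteq U_{a-1}\cup T(C)$ for every cluster $C$ of stage $a$.*
2. *$\nu\big((H\cap U_a)\setminus Q_a(H)\big)\le k\eta\,\nu(H)$.*
3. *If $H\not\subseteq U_a$, then $\nu(H\setminus Q_a(H))\ge\theta_a\nu(H)$ and $\nu(H\setminus U_a)\ge\theta_a\nu(H)/2$.*

*Proof.* We use induction on $a$. The case $a=0$ is immediate, since $U_0=\emptyset$ and there are no clusters of stage 0. Let $a\ge1$.

*Part 1.* Let $C$ have stage $a$ and rank $i$, and write $U=U_{a-1}$. The closure that defines $Q(C)$ starts from a subset of $S(C)\cup U$.

Let $H_1,H_2,\dots$ be the groups it adds that are not contained in $U$. Let $P_p$ be the set of points outside $U$ that are newly added with $H_p$. The sets $P_p$ are disjoint. By the closure rule, and by Part 3 at stage $a-1$,

$$\nu(P_p)\le\theta_a\nu(H_p),\qquad \nu(H_p\setminus U)\ge\frac{\theta_{a-1}}2\,\nu(H_p),\qquad H_p\setminus U\subseteq S(C)\cup\bigcup_{p'}P_{p'} . \tag{3}$$

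Put $\mu=\sum_p\nu(P_p)$. Each point lies in at most $s$ groups, so (3) gives

$$\mu\le\frac{2\theta_a}{\theta_{a-1}}\sum_p\nu(H_p\setminus U)\le\frac{2s\theta_a}{\theta_{a-1}}\big(\nu(S(C))+\mu\big)=\frac{\nu(S(C))+\mu}{4}.$$

Hence $\mu\le\nu(S(C))\le kV_iq$.

Next define

$$T^r=\bigcup_{(c,i)\in C}S_i(c)^{+r},\qquad I_r=\{p:H_p\not\subseteq T^r\},\qquad \mu_r=\sum_{p\in I_r}\nu(P_p).$$

Suppose $p\in I_{r+1}$. Then $H_p\notin N(S_i(c)^{+r})$ for every seed of $C$. Consequently

$$\nu(H_p\cap T^r)\le k\eta\,\nu(H_p)\le\frac{\theta_{a-1}}4\,\nu(H_p).$$

The set $T^r$ contains $S(C)$ and every $P_{p'}$ with $p'\notin I_r$. So (3) implies

$$\nu\Big(H_p\cap\bigcup_{p'\in I_r}P_{p'}\Big)\ge\frac{\theta_{a-1}}4\,\nu(H_p)\qquad\text{for all }p\in I_{r+1}. \tag{4}$$

Summing (4) over $p\in I_{r+1}$ gives

$$\mu_{r+1}\le\theta_a\sum_{p\in I_{r+1}}\nu(H_p)\le\frac{4s\theta_a}{\theta_{a-1}}\,\mu_r=\frac{\mu_r}2 .$$

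At $r=r_i-1$ we therefore have $\mu_r\le2^{-r}kV_iq\le\eta q<\theta q/4$. If $I_{r_i}$ contained an index $p$, then (4) and $\nu(H_p)>q$ would give $\mu_r>\theta q/4$. Thus $I_{r_i}$ is empty, and every $H_p$ lies in $T^{r_i}=T(C)$. This proves Part 1.

*Part 2.* Take $x\in U_a$, and let $C$ be a cluster of earliest stage with $x\in Q(C)$. By Part 1, $x\in T(C)$.

If $H\in Z(C)$, then $x\in Q_a(H)$. Otherwise $x\in T_i(c)$ for a seed with $H\notin Z_i(c)$. Each such set $T_i(c)$ covers less than an $\eta$ fraction of $H$, and there are at most $k$ seeds.

*Part 3.* Since $Q_a(H)\subseteq U_a$, the group $H$ is not contained in $Q_a(H)$. That set is either empty or closed at a threshold of at least $\theta_a$, which gives the first inequality. The second follows from Part 2, because $k\eta\le\theta_a/2$. ∎

### A.5 The Region

Write $U=U_J$. By Part 1 of Lemma 7, $U$ is covered by the sets $T_i(c)$ of the seeds. Hence $\nu(U)\le kW_{m-1}q=1/4$.

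The last group of the list is $X$, which is heavy and not contained in $U$. Let $j$ be the first index such that $G_j$ is heavy and not contained in $U$, and set

$$R=G_j\setminus Q_J(G_j).$$

Then $\nu(G_j\setminus R)\le1/4$. By Lemma 7,

$$\nu(R)\ge\theta\,\nu(G_j)\ge\theta q,\qquad \nu(R\cap U)\le k\eta\,\nu(G_j).$$

Now consider the groups before position $j$.

- The heavy ones are contained in $U$, by the choice of $j$.
- The middle ones are contained in $U$, by (S1).
- The tiny ones have total mass at most $k\eta q\le k\eta\,\nu(G_j)$.

Therefore

$$\nu\Big(R\cap\bigcup_{i<j}G_i\Big)\le2k\eta\,\nu(G_j)\le\zeta\,\nu(R).$$

By (1), the region $R$ has all the properties in (★). It is one group minus a union of non-tiny groups, so it is a conjunction of at most $1+s/(\eta q)$ conditions.

### A.6 Enumerating the Regions

It remains to place $R$ in a small family that does not depend on the list. Either $R=G_j$, or $R=G_j\setminus Q(C)$ for a single cluster $C$.

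The set $Q(C)$ is determined by the seeds and stages of $C$ and of its *ancestors*. These are the clusters $C_h$ that begin a chain

$$C_h\to\cdots\to C_1\to C_0=C .$$

Fix the center $c_0$ of a seed in $C$. Consider such a chain, allowing $h=0$, and let $i$ be the rank of $C_h$.

The stages in the chain are distinct, so it has at most $J$ clusters. Higher ranks come in earlier stages, so all these clusters have rank at most $i$. By (2), each has diameter at most $2\lambda$ in $\Gamma_i$, and consecutive clusters contain centers that are equal or adjacent in $\Gamma_i$. Thus every center in $C_h$ is within distance $J(2\lambda+1)=\rho$ of $c_0$ in $\Gamma_i$.

By (S2), the cluster $C$ and all its ancestors together contain at most $t$ seeds of each rank. They contain at most $mt$ seeds in all.

The algorithm enumerates every *plan*. A plan consists of at most $mt$ seeds, a partition of them into clusters, a stage for each cluster, and one distinguished cluster. For each plan, it computes the set $Q$ of the distinguished cluster by the recursion of Section A.4. It outputs $H\setminus Q$ for every heavy group $H$, and it also outputs every heavy group.

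The plan formed by $C$ and its ancestors reproduces $Q(C)$, so $R$ is among the outputs. By (1), the number of outputs is at most

$$\frac sq\,(mt+1)\big(1+|\mathcal M|\,m^2tJ\big)^{mt}\le2^{L^{O(m)}k^{1/m}} .$$

The neighborhoods and each closure can be computed in time polynomial in the input size and $2^{L^{O(m)}}$. This proves (★) and Theorem 1. ∎

## Appendix B: Learning Proofs

**Proof of Theorem 2.** Set $M=3d+10$ and $\zeta=1/(20M)$. Let $K_0$ be the parameter given by Theorem 1, and put $\gamma=2^{-K_0}/2$. We take $K$ to be a sufficiently large constant multiple of $K_0+\log(1/\zeta)$.

Call a sample position *bad* if it was handed to the adversary, or if its clean label differs from the prediction of $f$. Positions are bad independently, each with probability at most $\varepsilon2^{-K}$. By a Chernoff bound, with probability at least $1-\delta/3$ the bad fraction is at most

$$4\varepsilon2^{-K}\le\frac\varepsilon2\,\zeta\,2^{-K_0}\le\frac\varepsilon4 . \tag{5}$$

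*Weak learner.* Let $\nu$ be a distribution on the positions of the corrupted sample that gives the bad positions mass at most $\zeta2^{-K_0}$. Compute the family $\mathcal R$ for $\nu$. For each region, draw $M$ examples from $\nu$ conditioned on that region, and search for a consistent $h\in\mathcal H$.

Consider the region $R$ and index $j$ that Theorem 1 provides for $f$. The hypothesis $h_j$ errs on at most a $2\zeta$ fraction of $R$. So with probability at least $1-2\zeta M=0.9$, it is consistent with all $M$ examples, and the search succeeds.

The probability that some hypothesis with error above $1/4$ on $R$ is consistent is at most $2^d(3/4)^M<0.1$. Hence, with probability at least $0.8$, the function $g=\mathbf 1_R\cdot h$ satisfies

$$\mathbb E_\nu[y\,g(x)]\ge\nu(R)/2\ge\gamma .$$

The weak learner returns the candidate with the largest correlation. Repeating the trials makes the total failure probability over all calls at most $\delta/3$.

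*Boosting.* Let $w(u)=\min\{1,\max\{0,1-u\}\}$ and $\varphi(u)=\int_u^\infty w$. Start with $F=0$, and give position $i$ the weight $w(y_iF(x_i))$.

While the average weight is at least $\varepsilon/2$, normalize the weights to a distribution $\nu$ and call the weak learner. Its assumption holds by (5). Replace $F$ by $F+\sigma g$, where $\sigma=\gamma\varepsilon/2$.

Since $\varphi'=-w$ is 1-Lipschitz, each round lowers the sample average of $\varphi(y_iF(x_i))$ by at least

$$\sigma\gamma\,\frac\varepsilon2-\frac{\sigma^2}2=\frac{\sigma^2}2 .$$

This average starts at $1/2$ and stays nonnegative, so there are at most $1/\sigma^2$ rounds. Misclassified examples have weight 1. At termination, $\mathrm{sign}(F)$ therefore errs on less than an $\varepsilon/2$ fraction of the corrupted sample. By (5), it errs on at most a $3\varepsilon/4$ fraction of the clean sample.

*Generalization.* The output is described by

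$$O\big(\sigma^{-2}(2^{K_0}\log (2n)+d)\big)$$

bits, however large the sample is. Apply Hoeffding's inequality to the clean sample, with a union bound over these descriptions. For the stated sample size, with probability at least $1-\delta/3$, every such classifier has true error within $\varepsilon/4$ of its clean empirical error. The output therefore has error at most $\varepsilon$.

Each round takes time $2^{K_0k^{1/m}}$ times a polynomial in the size of the sample, which gives the stated running time. ∎

**Proof of Corollary 3.** Let $h$ be the output of Theorem 2. Consider three distributions on triples:

- $P$, the law of $(z,y,f)$ under $\mathcal D$;
- $P'$, the law of $(z,y,h)$ under $\mathcal D$;
- $\tilde P$, the law of $(z,y,h)$ on the corrupted sample.

Put $\beta=2\varepsilon$. Both $P'$ and $\tilde P$ are within total variation distance $\beta$ of $P$. For $P'$, this holds because $h$ and $f$ each have error at most $\varepsilon$. For $\tilde P$, the training errors of $h$ and the bad positions account for at most $3\varepsilon/4$. With high probability, sampling error accounts for at most $\varepsilon$ more.

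The algorithm picks the $(p,q)$-randomization that satisfies the constraint under $\tilde P$ and changes the fewest predictions in expectation. This is a linear program in four variables. Passing from $\tilde P$ to $P'$ increases the changed mass by at most $2\beta$, so it suffices to exhibit a cheap solution under $\tilde P$.

*Demographic Parity.* Let $\pi$ be the common acceptance rate of $f$. For each value of $z$, the function $(\mathbf 1[\text{prediction}=1]-\pi)\mathbf 1_z$ has mean zero under $P$. Its mean under $\tilde P$ is therefore at most $\beta$ in absolute value. Flipping that much mass, in the appropriate direction, brings the acceptance rate to $\pi$. The total cost is at most $2\beta$.

*Equal Opportunity.* Let $\tau$ be the common true positive rate of $f$, and let $\tau_z$ be the rates under $\tilde P$. The function $(\mathbf 1[\text{prediction}=1]-\tau_z)\mathbf 1_{z,\,y=1}$ has mean zero under $\tilde P$. Comparing with $P$ gives

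$$|\tau_z-\tau|\le\frac{\kappa\beta}{\Pr_{\mathcal D}[z]} .$$

If some value of $z$ has probability at most $\sqrt{\kappa\beta}$, predict there with a coin whose bias is the other group's true positive rate. This costs at most $\sqrt{\kappa\beta}+\beta$.

Otherwise $|\tau_A-\tau_B|\le2\sqrt{\kappa\beta}$. If the larger rate is at least $1/2$, lower it by randomly rejecting accepted examples in that group. If not, raise the smaller rate by randomly accepting rejected examples in its group. In both cases a flip probability of at most $2|\tau_A-\tau_B|$ equalizes the rates, at a cost of at most $4\sqrt{\kappa\beta}$. ∎

## Appendix C: Lower Bound Proofs

**Proof of Theorem 4.** Let the distribution be $\nu\times\nu'$. Take as groups the sets $\{u:a_i(u)=b\}$, over all queries $i$ and all values $b$. Each $u$ lies in exactly $k$ groups. For every $v$, the function $F(\cdot,v)$ is a list of $k+1$ conditions with constant outputs.

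Apply Theorem 1 to $\nu$ with $\zeta=1/10$. The family $\mathcal R$ does not depend on $v$. For each $v$, there are a region $R\in\mathcal R$ of mass at least $2^{-K}$ and an output value that $F(\cdot,v)$ takes on at least $9/10$ of $R$.

By the pigeonhole principle, one region $R$ and one output value serve a set $V$ with $\nu'(V)\ge1/(2|\mathcal R|)$. The rectangle $R\times V$ has the required bias, and its measure is $2^{-O(Kk^{1/m})}$.

Here $L=O(\log k)$. With $m=\lfloor\sqrt{\log k/\log\log k}\rfloor$,

$$Kk^{1/m}=2^{O(m\log L+(\log k)/m)}=2^{O(\sqrt{\log k\,\log\log k})}. \qquad ∎$$

**Proof of Corollary 5.** A system of linear equations in $(u,v)$ can be written as $a(u)=b(v)$, by moving the terms in $v$ to the right-hand side. So a list of $k$ such queries is an equality list.

Lindsey's lemma states that every rectangle $R\times V$ satisfies

$$\Big|\sum_{u\in R,\,v\in V}(-1)^{\mathrm{IP}(u,v)}\Big|\le\sqrt{2^\ell|R||V|}.$$

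If IP is constant on $9/10$ of the rectangle, the left side is at least $0.8|R||V|$. The rectangle then has uniform measure at most $2^{1-\ell}$.

Comparing with Theorem 4 gives $\ell\le2^{O(\sqrt{\log k\,\log\log k})}$. Hence $\log k=\Omega(\log^2\ell/\log\log\ell)$. ∎
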